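# Sharp Monotonicity Thresholds for Multi-Dimensional Nonlinear HITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-dimensional HITS, due to Arrigo and Tudisco, ranks the nodes, layers and time stamps of a network, using one exponent $\alpha_s$ for each mode of the adjacency tensor. We ask for which exponents in their uniqueness range a new edge can never demote a component that it contains. For weighted networks, and for unweighted networks with at least three modes, the ranking of mode $s$ has this property if and only if $\sum_{t\ne s}\alpha_t/(1+\alpha_t)\le 1/(2+\alpha_s)$. When the condition fails, we determine the supremum of the leads that a component can lose by gaining edges. The recommended exponent $1/5$ for five modes is past the threshold $(\sqrt{65}-7)/8$. Unweighted monolayer networks have different thresholds, which we also determine. In particular, for $0<\alpha<1$ the centrality $x=(Ax)^\alpha$ is strictly rank monotone at both endpoints of a new edge, on all simple undirected graphs, if and only if $\alpha\le1/\sqrt2$.

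## 1 Introduction

Centrality measures are often used to compare the actors in a network, and such a comparison is hard to defend if it can punish an actor for being endorsed. In a citation network, an author who receives one more citation should not fall behind a colleague who receives none. This requirement is known as *rank monotonicity*.

Mutually reinforcing models such as HITS [9] can violate it. Suppose that author $i$, who usually cites $k$, now also cites $j$. Then $i$ becomes a better hub, and so $k$ becomes a better authority. This improves every hub that cites $k$, which improves $k$ again. The indirect gain of $k$ may exceed the direct gain of $j$.

The multi-dimensional HITS (MD-HITS) model of Arrigo and Tudisco [1] damps this feedback by raising each update to a power. The exponents were introduced to make the centrality unique, and the experiments in [1] suggest that their values have little effect on the ranking. We show that they decide whether the ranking is monotone.

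Our main result is a sharp inequality between the ratios of two scores before and after one of the two components gains edges. It yields the exact set of monotone exponents and, outside that set, the worst possible loss. Unweighted graphs need a second argument, because there a new edge cannot be lighter than the old ones. With all exponents equal to $\alpha$, and within the uniqueness range of [1], the thresholds are as follows.

| Networks | Rank monotone if and only if | Largest $\alpha$ |
|---|---|---|
| temporal multilayer (five modes), weighted or not | $4\alpha^2+7\alpha\le1$ | $0.1327\ldots$ |
| weighted graphs, directed or loopless undirected | $\alpha+\alpha^2\le1$ | $0.6180\ldots$ |
| simple undirected graphs | $2\alpha^2\le1$ | $0.7071\ldots$ |
| unweighted directed graphs | $\alpha^3+\alpha^2\le1$ | $0.7548\ldots$ |

The second and fourth values are the reciprocals of the golden ratio and of the plastic number.

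Earlier work is discussed in §1.1, and §2 sets out the model. The sharp inequality and its consequences are proved in §3. Monolayer networks are treated in §4, and §5 applies the results to the exponents used in [1].

### 1.1 Related work

Score monotonicity goes back to Sabidussi [10]. Rank monotonicity was introduced by Chien et al. [7], who proved it for PageRank. Boldi and Vigna [6] and Boldi, Luongo and Vigna [5] examined these axioms on directed graphs. Most classical measures satisfy them under mild assumptions, but HITS does not.

On undirected graphs, Boldi, Furia and Vigna [4] showed that closeness, harmonic centrality, betweenness, eigenvector centrality, Katz's index and PageRank all fail to be rank monotone. The only exception in their study is Seeley's index, which reduces to the degree. This led to *semi-monotonicity* [2], which protects only one of the two endpoints of a new edge. The closest work to ours is that of Boldi, D'Ascenzo, Furia and Vigna [3], who recently proved strict rank semi-monotonicity for eigenvector centrality, Katz's index and PageRank on connected graphs. Theorem 4.1 protects both endpoints, for a nonlinear eigenvector centrality whose parameter does not depend on the graph.

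Nonlinear centralities for multiplexes, temporal networks and hypergraphs [11, 1, 12] rest on the Perron–Frobenius theory of multi-homogeneous maps [8]. That literature concerns existence, uniqueness and computation. We know of no earlier rank monotonicity theorem for these models.

We borrow three ideas. Lemma 2.1 is a version of the contraction argument in [8, 1]. In §4.1 we fix the scores of two vertices, which is a nonlinear analogue of the first-passage decomposition in [3]. There the two vertices are the endpoints of the new edge, and here they are one endpoint and its rival. Finally, our unweighted examples are analysed through small quotients, as in [4].

## 2 The model

Let $V_1,\dots,V_d$, with $d\ge2$, be disjoint finite sets. We call them *modes*, and their elements *components*. A network is a nonzero nonnegative tensor $A=(A_e)$ indexed by the *edges* $e=(e_1,\dots,e_d)\in V_1\times\dots\times V_d$. It is *unweighted* if all its entries are $0$ or $1$.

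A component is *active* if it lies in an edge of positive weight. The network is *connected* if these edges form a connected hypergraph on the active components.

The temporal multilayer networks of [1] have $d=5$. Their modes are hubs, authorities, broadcasting layers, receiving layers and time stamps. The requirement that certain modes have equal size is immaterial, since inactive components can be added freely.

### 2.1 Multi-dimensional HITS

Fix $\alpha_1,\dots,\alpha_d\in(0,1]$ and put
$$\theta_s=\frac{\alpha_s}{1+\alpha_s},\qquad \theta=\theta_1+\dots+\theta_d .$$
For $v\in V_s$ we also write $\alpha_v=\alpha_s$ and $\theta_v=\theta_s$.

The uniqueness condition of [1] is $\rho(M_\alpha)<1$, where $M_\alpha$ has zero diagonal and $(M_\alpha)_{st}=\alpha_t$ for $t\neq s$. The positive vector $z=(1-\theta_s)_s$ satisfies $M_\alpha z=z+(\theta-1)\mathbf 1$. By the Collatz–Wielandt formula, the condition is therefore equivalent to
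$$\theta<1,$$
which we assume throughout.

Consider the equations
$$x_v=F_v(x):=\Big(\sum_{e\ni v}A_e\prod_{w\in e,\;w\ne v}x_w\Big)^{\alpha_v},\tag{2.1}$$
where $x$ is positive on active components and zero elsewhere.

**Lemma 2.1.** *Prescribe positive values on a possibly empty set of active components, and call the other active components free. At each free $v$, add a constant $b_v\ge0$ to the sum in (2.1).*

*The equations at the free components then have a unique positive solution $x$. It is smooth and nondecreasing in the prescribed values, in the $b_v$, and in the weights of edges among active components. If a positive vector $y$ dominates the prescribed values and satisfies $y_v\ge F_v(y)$ at every free $v$, then $y\ge x$.*

*Proof.* In the variables $\theta_v^{-1}\log x_v$, the Jacobian of $F$ is nonnegative. Its row sums are at most $\max_s(\theta-\theta_s)/(1-\theta_s)<1$. Thus $F$ is an order-preserving contraction in the maximum norm. This gives existence, uniqueness and monotonicity, and the implicit function theorem gives smoothness. For the last claim, lower $y$ to the prescribed values where these are given. The iterates of $F$ then decrease to $x$. ∎

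In particular, (2.1) has a unique solution $x$. The *MD-HITS centrality* $c$ is obtained by rescaling $x$ so that its largest entry in each mode is $1$.

By the uniqueness theorem of [1], whose proof applies to every $d$, a vector that is positive on the active components and solves (2.1) up to one constant factor per mode gives the same $c$. In particular, rescaling $A$ does not change $c$.

Write $x^e=\prod_{v\in e}x_v$. We call $A_ex^e$ the *mass* of the edge $e$, and $m_v=x_v^{1/\theta_v}$ the mass of $v$. Then (2.1) reads
$$m_v=\sum_{e\ni v}A_ex^e.\tag{2.2}$$
Any positive edge masses $\mu_e$ can be realised, by setting
$$m_v=\sum_{e\ni v}\mu_e,\qquad x_v=m_v^{\theta_v},\qquad A_e=\mu_e/x^e.\tag{2.3}$$

### 2.2 Endorsements and monotonicity

An *endorsement* of a component $j$ replaces $A$ by a network $A'\ge A$, $A'\neq A$, that agrees with $A$ on all edges not containing $j$. Primes will always refer to $A'$. Lemma 2.1 gives $x'\ge x$, and hence $x'_j>x_j$.

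**Definition 2.2.** Mode $s$ is *rank monotone* on a class of networks if every endorsement of a component $j\in V_s$ within the class satisfies, for all $k\in V_s\setminus\{j\}$,
$$c_j>c_k\Rightarrow c'_j>c'_k\qquad\text{and}\qquad c_j=c_k\Rightarrow c'_j\ge c'_k .$$
It is *strictly rank monotone* if $c_j\ge c_k$ always implies $c'_j>c'_k$. It is *score monotone* if always $c'_j>c_j$ or $c'_j=1$.

An endorsement can be carried out one edge at a time. For the classes considered here, the definition is therefore unchanged if only single-edge endorsements are allowed, as in [5, 7].

## 3 The effect of an endorsement

For a mode $s$ and $R>0$, define
$$\kappa_s=\frac{(\theta-\theta_s)(1-\theta_s)}{1-\theta},\qquad
\Psi_s(R)=R\,\max_{0\le\varphi\le1}\Big[(1-\varphi)\big(1+\varphi R^{1/\theta_s}\big)^{\kappa_s}\Big]^{\alpha_s}.$$
The function $\Psi_s$ is continuous and increasing, and $\Psi_s(R)\ge R$.

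### 3.1 An upper bound on the loss

**Theorem 3.1.** *Let $j,k\in V_s$ be distinct and active in $A$, and let $A'$ be an endorsement of $j$. Put $R=c_j/c_k$ and $R'=c'_j/c'_k$. Then*
$$R\le\Psi_s(R').$$
*Moreover, $R<R'$ whenever $\kappa_s(R')^{1/\theta_s}\le1$.*

*Proof.* Take $s=1$ and put $\tau=\theta-\theta_1$. Let $E=\{e:A_e>0\}$, and consider only components that are active in $A$. Define
$$\nu_e=A_e\,x'^{\,e},\qquad n_v=\sum_{e\ni v}\nu_e,\qquad \Delta=\sum_e(A'_e-A_e)\,x'^{\,e},\qquad\varphi=\frac{\Delta}{m'_j}\in(0,1).$$
By (2.2) for $A'$, we have $n_v\le m'_v$ and
$$n_j=(1-\varphi)m'_j,\qquad n_v=m'_v\ \ (v\in V_1\setminus\{j\}),\qquad\sum_{v\in V_t}(m'_v-n_v)\le\Delta\ \ (t\ge2).\tag{3.1}$$

Put $u_v=\log(m'_v/m_v)\ge0$ and $w_e=\sum_t\theta_tu_{e_t}$. Then $\log(R/R')=\theta_1(u_k-u_j)$, and (2.2) for $A$ becomes
$$m_v=\sum_{e\ni v}\nu_e\exp(-w_e).\tag{3.2}$$
If $u_k<u_j$, both claims hold. We may therefore assume $u_k\ge u_j$.

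*The gain of $j$.* Every edge containing $j$ has $w_e\ge\theta_1u_j$. So (3.1) and (3.2) give
$$(1-\theta_1)u_j\ge-\log(1-\varphi).\tag{3.3}$$

*The gain of $k$.* Give $\mathbb R^E$ the inner product $\langle f,g\rangle=\sum_e\nu_ef_eg_e$. Let $\Pi_t$ be the orthogonal projection onto the functions of $e_t$. It takes the $\nu$-weighted average over the edges with the same $t$-th component. Define
$$U_t(e)=u_{e_t},\qquad L_t(e)=\log(m'_{e_t}/n_{e_t})\ge0 .$$
Jensen's inequality applied to (3.2) gives
$$U_t\le L_t+\Pi_tw\qquad(1\le t\le d).\tag{3.4}$$

The operator $K=\sum_{t\ge2}\theta_t\Pi_t$ is self-adjoint and order-preserving, and $K\mathbf 1=\tau\mathbf 1$. By (3.4),
$$(I-K)w\le\theta_1U_1+\sum_{t\ge2}\theta_tL_t.\tag{3.5}$$

Let $S=\{v\in V_1\setminus\{j\}:u_v\ge u_k\}$, and let $\chi$ be the indicator of the edges with $e_1\in S$. Put
$$\sigma=\langle\chi,\mathbf 1\rangle\ge m'_k,\qquad g=(1-\tau)(I-K)^{-1}\chi .$$
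The Neumann series shows that $0\le g\le1$, and self-adjointness gives $\langle g,\mathbf 1\rangle=\sigma$. We take the inner product of (3.5) with $g$ and estimate each term.

First, $\Pi_1\chi=\chi$, and $L_1$ vanishes where $\chi=1$. So (3.4) gives
$$\langle g,(I-K)w\rangle=(1-\tau)\langle\chi,w\rangle\ge(1-\tau)\langle\chi,U_1\rangle .$$

Second, $(\chi-g)(U_1-u_k)\ge0$ on every edge, by the definition of $S$ and because $u_j\le u_k$. Since $\langle\chi-g,\mathbf 1\rangle=0$, it follows that
$$\langle g,U_1\rangle\le\langle\chi,U_1\rangle .$$

Third, for $t\ge2$, Jensen's inequality, the bound $g\le1$ and (3.1) give
$$\langle g,L_t\rangle\le\sigma\log\Big(1+\frac{\langle g,\exp(L_t)-\mathbf 1\rangle}{\sigma}\Big)\le\sigma\log\Big(1+\frac\Delta\sigma\Big).$$

Together these yield $(1-\theta)\langle\chi,U_1\rangle\le\tau\sigma\log(1+\Delta/\sigma)$. Now $\langle\chi,U_1\rangle\ge\sigma u_k$. Also $\Delta/\sigma\le\varphi r$, where $r=m'_j/m'_k=(R')^{1/\theta_1}$. Therefore
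$$(1-\theta)u_k\le\tau\log(1+\varphi r).\tag{3.6}$$

Since $\theta_1/(1-\theta_1)=\alpha_1$ and $\theta_1\tau/(1-\theta)=\alpha_1\kappa_1$, inequalities (3.3) and (3.6) give
$$R/R'\le\big[(1-\varphi)(1+\varphi r)^{\kappa_1}\big]^{\alpha_1}.$$
This proves the first claim. The bracket is strictly less than $\exp(\varphi(\kappa_1r-1))$, which proves the second. ∎

### 3.2 Sharpness

The bound cannot be improved at any value of $R'$.

**Theorem 3.2.** *For every mode $s$ and every $R_0>0$, there is a sequence of endorsements of connected networks with $R'\to R_0$ and $R\to\Psi_s(R_0)$. In each of them, $j$ and $k$ are the two highest-ranked components of mode $s$, both before and after.*

*With weights allowed, each endorsement can be taken to change a single edge. If $d\ge3$, the networks can instead be taken unweighted, with endorsements that add several edges.*

*Proof.* Take $s=1$, and put $\tau=\theta-\theta_1$ and $r=R_0^{1/\theta_1}$. Fix $\varphi\in(0,1)$ and a large integer $M$. Let $V_1=\{j,k,z_1,\dots,z_{M^2}\}$ and $V_t=\{p_t,q_t\}$ for $t\ge2$. Write $p=(p_2,\dots,p_d)$ and $q=(q_2,\dots,q_d)$.

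Define $A'$ through (2.3) by the masses
$$\mu_{(k,p)}=1,\qquad\mu_{(j,p)}=\varphi r,\qquad\mu_{(j,q)}=(1-\varphi)r,\qquad\mu_{(z_l,q)}=1/M .$$
Then $R'=R_0$. Obtain $A$ by deleting the edge $(j,p)$, and put $y_v=m_v/m'_v$. Each remaining edge has mass $\mu_e\prod_{v\in e}y_v^{\theta_v}$ in $A$.

The edge $(k,p)$ meets no other edge of $A$, so (2.2) gives $y_k=(1+\varphi r)^{-\tau/(1-\theta)}$. The components of $q$ lie in the same edges, so they have a common ratio $y$. The remaining equations are
$$y_{z_l}^{1-\theta_1}=y^\tau,\qquad y_j^{1-\theta_1}=(1-\varphi)y^\tau,\qquad
y^{1-\tau/(1-\theta_1)}=\frac{M+r(1-\varphi)^{1/(1-\theta_1)}}{M+r(1-\varphi)} .$$
As $M\to\infty$ we get $y\to1$, and hence
$$R/R'=(y_j/y_k)^{\theta_1}\to\big[(1-\varphi)(1+\varphi r)^{\kappa_1}\big]^{\alpha_1}.$$
The masses of the $z_l$ tend to zero, so $j$ and $k$ eventually occupy the top two places. Now let $\varphi$ approach a maximiser in the definition of $\Psi_1(R_0)$.

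By continuity, we may perturb $A$ and $A'$ so that all their entries are positive and rational and they still differ only at $(j,p)$. They are then connected. This proves the weighted statement.

Suppose $d\ge3$. Rescale both tensors by a common factor so that their entries lie in $\{1,\dots,n\}$ for some $n$. Replace $V_2$ and $V_3$ by $V_2\times\mathbb Z_n$ and $V_3\times\mathbb Z_n$. Give weight $1$ to the edge
$$\big(e_1,(e_2,a),(e_3,b),e_4,\dots,e_d\big)$$
if $a+b\in\{1,\dots,A_e\}$ modulo $n$, and weight $0$ otherwise. Do the same for $A'$.

The resulting unweighted networks are connected, and the second is an endorsement of $j$. Assign to each copy of a component the score of the original. The sums in (2.1) are then unchanged in modes $2$ and $3$, and multiplied by $n$ in the other modes. So the centralities are unchanged. ∎

### 3.3 The monotonicity threshold

**Theorem 3.3.** *Consider either all weighted networks with $d\ge2$ modes, or all unweighted networks with $d\ge3$ modes. For each mode $s$, rank monotonicity, strict rank monotonicity and score monotonicity are all equivalent to*
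$$\sum_{t\ne s}\frac{\alpha_t}{1+\alpha_t}\le\frac1{2+\alpha_s}.\tag{3.7}$$
*If (3.7) fails, an endorsement can cost a component first place in a connected network. In that case the supremum of $c_j/c_k$, over all endorsements of $j$ that result in $c'_j<c'_k$, is*
$$\Lambda_s=\left(\frac{2^{1+\kappa_s}\,\kappa_s^{\kappa_s}}{(1+\kappa_s)^{1+\kappa_s}}\right)^{\alpha_s}>1 .\tag{3.8}$$

*Proof.* Condition (3.7) is a rearrangement of $\kappa_s\le1$. Suppose it holds. For active $j$ and $k$, Theorem 3.1 shows that $R'\le1$ implies $R<R'$. So $R\ge1$ forces $R'>1$. An inactive $k$ stays inactive, while $c'_j>0$. This proves strict rank monotonicity, and hence rank monotonicity.

For score monotonicity we may assume that $j$ is active in $A$ and that $c'_j<1$. Choose $k$ with $c'_k=1$. Then $c_j\le R<R'=c'_j$.

Suppose now that $\kappa_s>1$. The function $(1-\varphi)(1+\varphi)^{\kappa_s}$ has its unique maximum on $[0,1]$ at $\varphi=(\kappa_s-1)/(\kappa_s+1)>0$. Hence $\Psi_s(1)=\Lambda_s>1$. By Theorem 3.1, $R'<1$ implies $R\le\Lambda_s$.

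Theorem 3.2, with $R_0$ increasing to $1$, shows that this bound is approached. In those examples $c_j=1>c_k$ and $c'_j<c'_k=1$, so all three properties fail. ∎

## 4 Monolayer networks

For $d=2$, write $\alpha$ for the hub exponent and $\beta$ for the authority exponent. The condition $\theta<1$ becomes $\alpha\beta<1$, and (2.1) is the nonlinear HITS system of [1],
$$h=(Aa)^\alpha,\qquad a=(A^Th)^\beta .$$
For a loopless undirected graph and $\alpha=\beta$, uniqueness gives $h=a=x$, where $x=(Ax)^\alpha$.

In the undirected case we follow [4]. When the weight of an edge $\{i,j\}$ increases, the implications of Definition 2.2 are required for either endpoint $j$ and every $k\notin\{i,j\}$.

**Theorem 4.1.** *Let $\alpha,\beta\in(0,1]$ with $\alpha\beta<1$. In each of the following settings, rank monotonicity and strict rank monotonicity are both equivalent to the stated condition.*

1. *Authorities in weighted directed graphs: $\alpha\le1-\alpha\beta$.*
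2. *Authorities in unweighted directed graphs: $\alpha^2\beta\le1-\alpha\beta$.*
3. *Weighted loopless undirected graphs, with $\beta=\alpha$: $\alpha\le1-\alpha^2$.*
4. *Simple undirected graphs, with $\beta=\alpha$: $\alpha^2\le1-\alpha^2$.*

*When a condition fails, there is a connected counterexample. In cases 1 and 2, connectedness refers to the bipartite graph of hubs and authorities.*

The statements for hubs follow by transposition.

We treat the four cases together by replacing a directed graph with its bipartite graph of hubs and authorities. From now on $A$ is thus symmetric with zero diagonal, and
$$x_v^{1/\alpha_v}=\sum_wA_{vw}x_w.\tag{4.1}$$
Lemma 2.1 and the construction (2.3) apply to (4.1) with the same proofs. The endorsed vertex $j$ and its rival $k$ have exponent $\beta$. Their neighbours, including the new neighbour $i$ of $j$, have exponent $\alpha$. Put $\gamma=\alpha\beta$.

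### 4.1 Proof of sufficiency

Let the weight of $\{i,j\}$ increase by $\omega>0$, and let $k\notin\{i,j\}$. Suppose for a contradiction that
$$x_j\ge x_k\qquad\text{and}\qquad\xi:=x'_j\le x'_k=:\eta .$$
Then $k$ is not isolated in $A$, and hence neither is $j$.

In the old graph, prescribe the values $\xi$ at $j$ and $\eta$ at $k$. Add $\lambda\in[0,\omega\xi]$ to the sum at $i$, and let $y(\lambda)$ be the solution given by Lemma 2.1. If $i$ is isolated in $A$, then $\lambda$ has no effect. In all cases $y(\omega\xi)=x'$ on the free vertices. The quantity
$$D=\sum_{v\text{ free}}A_{kv}\big(x'_v-y_v(0)\big)$$
is the extra input that $k$ receives through $i$. We bound it from both sides.

**Step 1: $D>(1-\gamma)\,\omega x'_i$.** Put
$$\zeta=x'_k/x_k,\qquad X=x_k^{1/\beta},\qquad b=X-A_{jk}x_k .$$
Then $\zeta\ge x'_j/x_j>1$ and $0\le X-A_{jk}x_j\le b\le X$.

Since all exponents are at most $1$, the last part of Lemma 2.1 gives $y(0)\le\zeta x$. Substituting this into (4.1) gives $y_v(0)\le\zeta^\alpha x_v$ at every free neighbour of $k$. The old and new equations at $k$ therefore yield
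$$D\ge\zeta^{1/\beta}X-A_{jk}\xi-\zeta^\alpha(X-A_{jk}x_j)\ge X(\zeta^{1/\beta}-\zeta)+b(\zeta-\zeta^\alpha).$$
The old and new equations at $j$, together with $x'\ge x$, yield
$$\omega x'_i\le\xi^{1/\beta}-x_j^{1/\beta}-A_{jk}(\eta-x_k)\le X(\zeta^{1/\beta}-\zeta)+b(\zeta-1).$$
Consequently
$$D-(1-\gamma)\omega x'_i\ge\gamma(X-b)(\zeta^{1/\beta}-\zeta)+b\big(\gamma\zeta^{1/\beta}+1-\gamma-\zeta^\alpha\big).$$

The first term is nonnegative. Since $\zeta^\alpha=(\zeta^{1/\beta})^\gamma$, the last bracket is positive by the strict weighted AM–GM inequality. This proves the claim if $b>0$. If $b=0$, then $j$ and $k$ are adjacent. We are then in the undirected case, so $\beta<1$ and the first term is positive.

In particular $D>0$, so $i$ is a free vertex.

**Step 2: reciprocity.** On the free vertices, let
$$J=\operatorname{diag}\big(y_v^{1/\alpha_v-1}/\alpha_v\big)-A .$$
This matrix is symmetric, and it is invertible by the proof of Lemma 2.1. Write $\mathbf e_i$ for the $i$-th coordinate vector. Differentiating the equations for $y$ gives
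$$J\,\partial_\lambda y=\mathbf e_i,\qquad J\,\partial_\eta y=(A_{vk})_v .$$
By symmetry, $\sum_{v\text{ free}}A_{kv}\,\partial_\lambda y_v=\partial_\eta y_i$. Writing $\epsilon_v=\partial\log y_v/\partial\log\eta$, we obtain
$$D=\frac1\eta\int_0^{\omega\xi}y_i\,\epsilon_i\,d\lambda.\tag{4.2}$$

By Lemma 2.1, multiplying $\eta$ by a factor larger than $1$ does not decrease $y$, and increases it by at most that factor. So $0\le\epsilon_v\le1$. Moreover $\epsilon_k=1$, $\epsilon_j=0$, and at every free vertex
$$\epsilon_v=\alpha_v\,\frac{\sum_wA_{vw}y_w\epsilon_w}{\sum_wA_{vw}y_w+\lambda\mathbf 1_{v=i}}\le\alpha_v.\tag{4.3}$$

Since $y_i\le x'_i$ and $\xi\le\eta$, formula (4.2) gives $D\le\alpha\omega x'_i$. This contradicts Step 1 in cases 1 and 3.

**Step 3: unweighted graphs.** Now $\omega=1$ and $A_{ij}=0$. Put $\delta_0=\gamma$ in case 2 and $\delta_0=\alpha$ in case 4. By (4.3), every free neighbour $v$ of $i$ has $\epsilon_v\le\delta_0$. In case 2 this holds because $v$ is an authority and all its neighbours are free hubs.

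Let $\delta=\max\{\delta_0,1/(1+\alpha)\}$. Then
$$\alpha\delta\le1-\gamma.\tag{4.4}$$
Indeed, the hypothesis of case 2 says that $\gamma\le1/(1+\alpha)$, so $\alpha\delta=1-1/(1+\alpha)\le1-\gamma$. In case 4 we have $\alpha\delta\le1/2\le1-\gamma$.

If $A_{ik}=0$, then $\epsilon_i\le\alpha\delta$ by (4.3), and (4.2) gives $D\le\alpha\delta x'_i$.

If $A_{ik}=1$, put $T=T(\lambda)=\sum_{v\text{ free}}A_{iv}y_v(\lambda)$. Then $y_i=(\eta+T+\lambda)^\alpha$, and (4.3) gives
$$y_i\epsilon_i\le\alpha(\eta+\delta T)(\eta+T+\lambda)^{\alpha-1}\le\alpha\delta\big((1+\alpha)\eta+T\big)(\eta+T+\lambda)^{\alpha-1}.$$
The derivative of the last expression with respect to $T$ has the sign of $\alpha^2\eta+\alpha T+\lambda$, which is positive. Since $T(\lambda)\le T(\xi)$, we may replace $T$ by $T(\xi)$.

Put $B=\eta+T(\xi)$, so that $x'_i=(B+\xi)^\alpha$. Integrating in (4.2) gives
$$D\le\delta x'_i\,\frac{B+\alpha\eta}{\eta}\Big[1-\Big(1+\frac\xi B\Big)^{-\alpha}\Big]\le\alpha\delta x'_i .$$
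The last step uses Bernoulli's inequality in the form $(1+\xi/B)^\alpha\le1+\alpha\eta/B$.

In both situations (4.4) gives $D\le(1-\gamma)x'_i$, which contradicts Step 1. ∎

### 4.2 Proof of necessity

Let $g=1$ in cases 1 and 3, $g=2$ in case 4, and $g=3$ in case 2. Take two disjoint paths
$$k=v_0,\ v_1,\ \dots,\ v_g=i\qquad\text{and}\qquad j,\ q,\ z .$$
In the directed cases, both paths alternate between authorities and hubs. In every case, failure of the stated condition means that
$$\alpha_{v_1}\cdots\alpha_{v_g}>1-\gamma.\tag{4.5}$$

**A weighted example.** Define the weights through (2.3) by the masses
$$\mu_{v_{l-1}v_l}=M^{1-l},\qquad\mu_{jq}=1,\qquad\mu_{qz}=M .$$
Then $m_j=m_k=1$, so $j$ and $k$ are tied.

Add the edge $\{i,j\}$ with weight $\omega$, and let $u_v$ be the derivative of $\log x_v$ at $\omega=0$. Differentiating (4.1) gives
$$Hu=x_ix_j(\mathbf e_i+\mathbf e_j),\qquad H=\operatorname{diag}(m_v/\alpha_v)-(\mu_{vw}).$$
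Put $P_{vw}=\mu_{vw}/m_v$ and $\Gamma=(I-\operatorname{diag}(\alpha_v)P)^{-1}$. Then $H^{-1}=\Gamma\operatorname{diag}(\alpha_v/m_v)$. Since $H$ is symmetric and has one block for each path,
$$u_k=\beta x_ix_j\,\Gamma_{ik},\qquad u_j=\beta x_ix_j\,\Gamma_{jj}.$$

As $M\to\infty$, the matrix $P$ tends to the transition matrix of the deterministic walk
$$v_g\to\dots\to v_1\leftrightarrow k,\qquad j\to q\leftrightarrow z .$$
Summing the Neumann series, which converges because $\gamma<1$, gives
$$\Gamma_{jj}\to1,\qquad\Gamma_{ik}\to\frac{\alpha_{v_1}\cdots\alpha_{v_g}}{1-\gamma}.$$
By (4.5), we can fix a large $M$ and then a small $\omega$ such that $x'_j<x'_k$.

Now increase the weight of $\{j,q\}$ slightly. This raises $x_j$ and leaves $x_k$ unchanged. Then add an edge $\{z,v_1\}$ of sufficiently small weight. By continuity, the result is a connected graph, bipartite in the directed cases, with
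$$x_j>x_k\qquad\text{and}\qquad x'_j<x'_k.\tag{4.6}$$
This settles cases 1 and 3.

**Removing the weights.** Let $g\ge2$ and $\vartheta=\alpha/(1+\alpha)$. The vertices $v_1,q,i$ are distinct, and in $A'$ each is joined to exactly one of $j$ and $k$.

After a small perturbation and a common rescaling of all weights, we may assume that the weights of these three edges are $N_v^{1-\vartheta}$, for positive integers $N_{v_1},N_q,N_i$. Both operations preserve (4.6). Put $N_v=1$ for the other vertices.

Keep $j$ and $k$ as singleton classes, and replace every other vertex $v$ by the class $C_v=\{1,\dots,N_v\}\times\mathbb Z_n$. Build a simple graph $G$ as follows. Join $k$ to all of $C_{v_1}$, and join $j$ to all of $C_q$. For each other edge $\{v,w\}$ of $A$, join $(\cdot,a)\in C_v$ to $(\cdot,b)\in C_w$ whenever $a+b\in\{1,\dots,\ell_{vw}\}$ modulo $n$, where
$$\ell_{vw}=\Big\lfloor\frac{A_{vw}\,|C_v|^{\theta_v}|C_w|^{\theta_w}}{N_vN_w\,n^{\vartheta}}\Big\rfloor .$$
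This number has order $n^{\beta/(1+\beta)}$. For large $n$ it lies between $2$ and $n$, and $G$ is connected. Obtain $G'$ by also joining $j$ to all of $C_i$.

Any two classes span a biregular graph, say with $E_{vw}$ edges. A vector with value $x_v$ on each class $C_v$ solves (4.1) exactly when the vector $(|C_v|^{\theta_v}x_v)_v$ solves (4.1) with the weights
$$E_{vw}\,|C_v|^{-\theta_v}|C_w|^{-\theta_w}.$$
By uniqueness, this describes the scores of $G$, and likewise those of $G'$. After division by $n^{1-\vartheta}$, these weights tend to $A$ and $A'$ respectively. So (4.6) holds for $G$ and $G'$ when $n$ is large.

Finally, insert the edges between $j$ and $C_i$ one at a time. One of these insertions turns $x_j\ge x_k$ into $x_j<x_k$. This settles cases 2 and 4. ∎

The monotone rankings of Theorem 4.1 are not refinements of the degree ranking. For $x=(Ax)^\alpha$, each leaf of a star with $M$ leaves has score $M^{\alpha^2/(1-\alpha^2)}$. Each vertex of an $r$-regular connected component has score $r^{\alpha/(1-\alpha)}$. So for every $\alpha\in(0,1)$, a vertex of degree one can outrank a vertex of any prescribed degree.

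## 5 Examples

### 5.1 The choice of exponents

For $d=5$ and a common exponent $\alpha<1/4$, we have
$$\kappa_s=\frac{4\alpha}{(1+\alpha)(1-4\alpha)} .$$
By Theorem 3.3, all five rankings are monotone exactly when $\alpha\le(\sqrt{65}-7)/8$. Formula (3.8) gives the following values.

| $\alpha$ | $\rho(M_\alpha)$ | $\kappa_s$ | Supremum $\Lambda_s$ of reversible score ratios |
|---|---|---|---|
| $1/8$ | $1/2$ | $8/9$ | no reversal is possible |
| $1/6$ | $2/3$ | $12/7$ | $\approx1.016$ |
| $1/5$ | $4/5$ | $10/3$ | $\approx1.142$ |
| $6/25$ | $24/25$ | $600/31$ | $\approx11.3$ |

With the value $1/5$ recommended in [1], an author who leads a rival by 14% can lose that lead by being cited. A lead of 15% is safe in every network.

### 5.2 A small citation network

A violation at $\alpha=1/5$ can be checked by hand. Call a choice of citing author, citing journal, cited journal and year a *source*. Take seventeen sources with no component in common. One of them cites the four authors $j,z_1,z_2,z_3$, and the other sixteen cite only $k$. All twenty weights are $1$.

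The four components of a source have a common score, whose square is the total score of the authors that the source cites. Eliminating these scores from (2.1) gives
$$x_v^5=\sum_{\text{sources citing }v}\big(\text{total score of the authors cited by the source}\big)^2 .$$
So $x_v^3=16$ for all five authors, and they share first place.

Now let one of the sixteen sources also cite $j$. Put $a=x'_k/x'_j$, $b=x'_{z_l}/x'_j$, $P=(1+a)^2$ and $Q=(1+3b)^2$. The equations give
$$b^5=\frac Q{P+Q},\qquad a^5(P+Q)=15a^2+P .$$
The first shows that $b<1$, so $Q<16$.

Suppose $a\le1$. The second equation then gives $Q\ge15/a^3$. Hence $a^3>15/16$, so $P>3.91$ and $b^5<16/19.91<0.804$. But also $Q\ge15$, so $b\ge(\sqrt{15}-1)/3$ and $b^5>0.805$. This is a contradiction.

Thus $a>1$. The only change to the data is a citation of $j$, and it makes $k$ the sole leader.

## 6 Conclusions

We determined which exponents in the uniqueness range of MD-HITS give monotone rankings, for weighted and unweighted networks with any number of modes. For weighted networks, and for unweighted ones with at least three modes, we also found the exact worst-case effect of an endorsement on the ratio of two scores.

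On temporal multilayer networks, replacing the exponent $1/5$ by $1/8$ makes all five rankings strictly monotone and requires no change to the algorithm of [1]. On simple undirected graphs, every exponent $\alpha\le1/\sqrt2$ gives a nonlinear eigenvector centrality under which neither endpoint of a new edge is overtaken by a third vertex.
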